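# How short can the chains of an SMC sampler be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $M$ Markov chains of an SMC sampler run in parallel, so their length $P$ sets the parallel running time. We determine how small $P$ can be when the normalising constant of the last of $T$ targets must be estimated to relative error $\varepsilon$. We assume only a spectral gap $\gamma$ and a bounded $\chi^2$-divergence between successive targets. We give matching upper and lower bounds on the worst-case error of waste-free SMC. This error has a floor, which even exponentially many chains do not remove. With $R=T/\varepsilon$, the shortest usable chains have length $\Theta(\gamma^{-1}2^{\sqrt{2\log_2R}})$, against $\Theta(\gamma^{-1}\log R)$ for standard SMC. At polynomial cost the separation is exponential: waste-free chains of length $R^{1/j}/\gamma$ cost $\Theta(R^{2^j/j}/\gamma)$ transitions. Discarding the first half of each chain gives both the optimal cost and logarithmic chain length. The floor already occurs for one-dimensional tempering with random-walk Metropolis kernels.

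## 1 Introduction

### 1.1 Background

SMC (sequential Monte Carlo) samplers move a population of particles through distributions $\pi_0,\dots,\pi_T$ by reweighting, resampling and running Markov chains (Del Moral, Doucet and Jasra, 2006). Standard SMC keeps the last state of each chain. Waste-free SMC (Dau and Chopin, 2022) keeps every state.

Le Fay, Chopin and Vihola (2026) compare the two samplers by counting Markov transitions. A user with many processors also cares about how many transitions must be made one after another. We therefore ask: *if processors are free, how short can the chains be?*

For fixed $T$ and $P$, both samplers are consistent as $M\to\infty$. This suggests that more chains can always make up for shorter ones. Under the assumptions of Le Fay et al. they cannot, and the limit is much more severe for waste-free SMC.

### 1.2 Standard SMC, waste-free SMC and burn-in

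Let $\nu$ be a probability measure, let $G_0,\dots,G_T$ be positive functions, and put
$$\pi_t(\mathrm dx)=Z_t^{-1}G_0(x)\cdots G_t(x)\,\nu(\mathrm dx),\qquad \pi_{-1}=\nu,\quad Z_{-1}=1 .$$
For $t\ge1$, the Markov kernel $K_t$ leaves $\pi_{t-1}$ invariant. Both samplers are instances of the following one.

> **Algorithm 1 (SMC with burn-in $b$).** Input: $M,P\ge1$ and $b\in\{0,\dots,P-1\}$. Put $L=P-b$.
>
> 1. The pool at iteration $0$ consists of $ML$ independent draws from $\nu$.
> 2. For $t=1,\dots,T$, draw $M$ starting points independently from the previous pool, with probabilities proportional to $G_{t-1}$. Apply $P-1$ transitions of $K_t$ to each. The new pool consists of the last $L$ states of each chain.
> 3. Return $\widehat Z_T=\prod_{t=0}^T\eta_t(G_t)$, where $\eta_t$ is the empirical distribution of the pool at iteration $t$.

Standard SMC is $b=P-1$ and waste-free SMC is $b=0$. We call $b=\lfloor P/2\rfloor$ *half burn-in*. The *cost* of a run is $TMP$, and its sequential depth in Markov transitions is of order $TP$.

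### 1.3 Summary of main results

Table 1 gives the requirements for mean absolute relative error $\varepsilon$ in the worst case. Every entry is both an upper and a lower bound.

| Sampler | Shortest chains, at any cost | Smallest cost | Shortest chains at cost of that order |
|---|---|---|---|
| Standard | $\log R$ | $R^2\log R$ | $\log R$ |
| Waste-free | $2^{\sqrt{2\log_2R}}$ | $R^2$ | $\sqrt R$ |
| Half burn-in | $\log R$ | $R^2$ | $\log R$ |

*Table 1. Orders $\Theta(\cdot)$ in units of $1/\gamma$, with $R=T/\varepsilon$, in the regime of Section 3.3. No logarithms are omitted.*

The main result, Theorem 3.1, describes the worst-case error of waste-free SMC as a function of $(T,M,P,\gamma)$. With $s=\gamma P$, the error stops decreasing in $M$ once it reaches
$$T\exp\Big\{-\frac{(\log s)^2}{2\log2}+O(\log s)\Big\}.$$
Corollary 3.4 gives the trade-off between chain length and polynomial cost. Proposition 5.1 shows a floor of the same shape in an ordinary tempering problem.

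### 1.4 Related work

The closest work is Le Fay, Chopin and Vihola (2026), whose assumptions we adopt. Their bounds, recalled in Section 2, do not improve with $M$ for waste-free SMC. They leave open the joint dependence on $M$ and $P$, and a factor $T$ in the cost. Theorem 3.1 settles both for normalising constants.

Dau and Chopin (2022) prove an $O(1/(MP))$ mean squared error for moment estimates, with bounded weights, uniformly ergodic kernels and constants that depend on $t$. Schweizer (2012) obtains stability from spectral gaps, hyperboundedness and bounded weights. Cérou, Del Moral and Guyader (2011) and Whiteley (2012) use minorisation or drift conditions. Marion, Mathews and Schmidler (2025) treat moments for standard SMC under a $\chi^2$ condition. Golowich et al. (2026) allow heavy tails in a different setting, and their lower bounds concern the number of particles.

For plain MCMC, it is well understood that extra chains reduce variance but not initialisation bias (Margossian and Gelman, 2023). Our floor is not a bias, since $\widehat Z_T$ is unbiased. We know of no earlier lower bound on the chain length of an SMC sampler that persists with exponentially many chains, nor of a separation in depth between the two samplers.

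Several ingredients are borrowed. Our martingale expansion is a variant of the usual one (Del Moral, 2004). Interpolating between $L^1$ and $L^2$ to control ergodic averages follows Rudolf and Schweizer (2015). Lower bounds from unvisited sets are familiar in importance sampling (Chatterjee and Diaconis, 2018), and time reversal of weighted paths underlies annealed importance sampling (Neal, 2001). The mechanism resembles the cutoff effect of Brunet and Derrida (1997) for fronts in finite populations.

### 1.5 Organization of the paper

Section 2 states the assumptions and Section 3 the results. Section 4 presents the two propositions behind them. Section 5 treats tempering, and Section 6 draws practical conclusions. Proofs are in Appendix A.

### 1.6 Notation and definitions

We write $\bar G_t=G_t/\pi_{t-1}(G_t)=\mathrm d\pi_t/\mathrm d\pi_{t-1}$ and $z_t=\widehat Z_t/Z_t$, with $z_{-1}=1$. Let $U$ be uniform on $\{b,\dots,P-1\}$, and let $A_t=\mathbb E[K_t^U]$ be the averaged kernel. Put
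$$s=\gamma P,\qquad \lambda=\max(1,\gamma L),\qquad W=TM\lambda .$$
Thus $W$ counts the effective samples of the whole run. For waste-free SMC with $s\ge1$, it equals $\gamma$ times the cost. The letters $c,C$ denote positive universal constants, and subscripts indicate any dependence.

## 2 Known results and assumptions

**Assumption 2.1.** For $1\le t\le T$, $K_t$ is $\pi_{t-1}$-reversible, and its norm on the centred functions of $L^2(\pi_{t-1})$ is at most $1-\gamma$.

**Assumption 2.2.** For $0\le t\le T$, $\chi^2(\pi_t\mid\pi_{t-1})\le1$; that is, $\pi_{t-1}(\bar G_t^2)\le2$.

Under these assumptions, Le Fay et al. (2026, Section 3.2) show that waste-free SMC with $M=1$ and $P\ge CT^2/(\gamma\varepsilon^2)$ satisfies $|z_T-1|<\varepsilon$ with probability at least $3/4$. Their asymptotic lower bound on the cost is of order $T^2/(\gamma\varepsilon^2)$. For standard SMC they require a $\beta$-mixing time in place of the spectral gap (their Section 6.1).

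A model is *admissible* if it satisfies both assumptions. For given $T\ge1$ and $\gamma\in(0,1]$, we study
$$\mathcal E_b(M,P)=\sup_{\text{admissible models}}\mathbb E\,\big|\widehat Z_T/Z_T-1\big| .$$
Upper bounds on $\mathcal E_b$ give guarantees in probability by Markov's inequality.

## 3 Main results

### 3.1 Waste-free SMC

For $s>0$ and $W\ge1$, define
$$\Phi_k(s)=\prod_{i=1}^{k-1}\min\Big(1,\frac{2^i}s\Big),\qquad \Phi(s)=\lim_{k\to\infty}\Phi_k(s),\qquad \Psi(W,s)=\sup_{k\ge1}W^{-2^{-k}}\Phi_k(s).$$
For large $s$, the first terms in $\Psi$ are $W^{-1/2}$, $\,2W^{-1/4}/s$ and $8W^{-1/8}/s^2$.

**Theorem 3.1.** *Let $b=0$ and $s\ge1$.*

1. *We have $\mathcal E_0(M,P)\le C\,T\,\Psi(W,s/2)$.*
2. *If $\gamma\le1/36$, then for every $1\le k\le T$,*
$$\mathcal E_0(M,P)\ge c\min\Big\{1,\ \frac Tk\,W^{-2^{-k}}\Phi_k(96s)\Big\}.$$
3. *If $\gamma\le1/36$ and $W\le2^{2^{\min(T,s)}}$, then $\mathcal E_0(M,P)\ge c\min\{1,T\,\Psi(W,192s)\}$.*

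So $\min\{1,T\Psi\}$ is the worst-case error, up to constant factors in the error and in the chain length. Some restriction on $W$ is necessary, because of consistency as $M\to\infty$. The one in part 3 is doubly exponential.

The floor is $\Phi$. We always have $\Psi(W,s)\ge\Phi(s)$, with equality once $W\ge4^s$. Moreover, by Lemma A.1,
$$2^{-1/8}\,s^{-(\log_2s-1)/2}\le\Phi(s)\le s^{-(\log_2s-1)/2},\qquad s\ge1. \tag{1}$$

### 3.2 Standard SMC and burn-in

**Theorem 3.2.** *For every $b\in\{0,\dots,P-1\}$,*
$$\mathcal E_b(M,P)\le C\,T\,\{W^{-1/2}+(1-\gamma)^b\}.$$
*If $\gamma\le1/36$, then for every $1\le k\le T$,*
$$\mathcal E_b(M,P)\ge c\min\{1,TW^{-1/2}\},\qquad \mathcal E_b(M,P)\ge c\min\Big\{1,\ \frac Tk\,W^{-2^{-k}}e^{-101s}\Big\}.$$

In particular, a spectral gap suffices for standard SMC.

The lower bounds do not merely reflect rare runs. In Theorems 3.1 and 3.2, suppose the second argument of a minimum exceeds a large universal constant. Then the model we construct satisfies $\widehat Z_T<Z_T/2$ with probability at least $3/4$.

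### 3.3 Chain length and cost

Put $R=T/\varepsilon$. In this subsection we assume that
$$\gamma\le1/36,\qquad T\ge\log_2R+3,\qquad M\le2^R,$$
and that $\varepsilon$ is below a small constant. We call $(M,P)$ *accurate* if $\mathcal E_b(M,P)\le\varepsilon$.

**Corollary 3.3.** *The entries of Table 1 hold. In particular, the smallest $P$ in an accurate pair is*
$$\Theta\big(\gamma^{-1}2^{\sqrt{2\log_2R}}\big)\ \text{ for waste-free SMC},\qquad \Theta(\gamma^{-1}\log R)\ \text{ for standard SMC}.$$
*No choice of $b$ improves on the order of the chain length or of the cost achieved by half burn-in.*

**Corollary 3.4.** *Fix $\sigma\in(0,1]$, and let $\varepsilon$ be small enough in terms of $\sigma$. With $P=\lceil R^\sigma/\gamma\rceil$, the smallest cost of accurate waste-free SMC is $\Theta_\sigma(\gamma^{-1}R^{\zeta(\sigma)})$, where*
$$\zeta(\sigma)=\max_{k\ge1}2^k\{1-(k-1)\sigma\}.$$
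*Furthermore, for every fixed $k\le T$, accuracy of waste-free SMC requires*
$$\gamma TMP\ge c_k\big(R/s^{k-1}\big)^{2^k}. \tag{2}$$

The function $\zeta$ interpolates linearly between the values $\zeta(1/j)=2^j/j$. For instance, $\sigma=1/2,\,1/3,\,1/4$ give cost exponents $2,\,8/3,\,4$. By (2), a cost polynomial in $R$ forces chains whose length is a power of $R$.

## 4 Proof scheme

### 4.1 Overview

We first explain informally where $\Psi$ comes from. A run does not see a set of probability much below $1/W$. Assumption 2.2 allows one reweighting to raise the mass of a set from $p$ to $\sqrt p$. After $k$ reweightings, the unseen set can therefore carry mass $W^{-2^{-k}}$.

Between reweightings, the chains repair part of this deficit. However, a spectral gap allows a set of mass $e^{-\ell}$ to take about $\ell/\gamma$ steps to fill. Waste-free SMC keeps the states generated during this time, and they form a fraction $\min(1,\ell/s)$ of the pool. At $i$ reweightings from the end, the relevant value of $\ell$ is about $2^i$. Multiplying these fractions gives $\Phi_k(s)$. When $2^i>s$, essentially nothing is repaired, and this creates the floor.

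### 4.2 Loss of integrability and the upper bound

The upper bound follows the same cascade through a scale of $L^q$ norms. Put
$$q_k=(1-2^{-k})^{-1},\qquad a_k=\min\big\{1,\ 2\,\mathbb E[(1-\gamma)^{2^{1-k}U}]\big\}.$$
Thus $q_1=2$, $q_2=4/3$, and so on. We set $K_0(x,\cdot)=\nu$.

**Lemma 4.1.** *In an admissible model, let $f\in L^{q_k}(\pi_{t-1})$ be centred, and let $(X_n)$ be a stationary chain with kernel $K_t$. Then*
$$\|A_tf\|_{q_k}\le a_k\|f\|_{q_k},\qquad \Big\|\frac1L\sum_{n=b}^{P-1}f(X_n)\Big\|_{q_k}\le2\lambda^{-2^{-k}}\|f\|_{q_k}.$$
*Moreover, every $f\in L^{q_k}(\pi_t)$ satisfies $\|\bar G_tf\|_{L^{q_{k+1}}(\pi_{t-1})}\le2^{2^{-k-1}}\|f\|_{L^{q_k}(\pi_t)}$.*

**Proposition 4.2.** *For every $b$ and every integer $\kappa\ge1$,*
$$\mathcal E_b(M,P)\le CT\Big\{\sum_{k=1}^\kappa W^{-2^{-k}}\prod_{i<k}a_i+\prod_{i\le\kappa}a_i\Big\}.$$

The proof groups errors by the number of reweightings they have undergone. Each group is a martingale. We stop the run when $z_t$ first exceeds $2$, after which unbiasedness reduces every moment to a stationary one. No coupling is needed.

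### 4.3 Ladder models and the lower bound

We realise the cascade on the non-negative integers, with birth–death kernels that move slowly through a geometric tail. For an integer $\ell\ge0$, put
$$\alpha(\ell)=\Pr\{\mathrm{Bin}(U,12\gamma)\le\ell\}.$$

**Proposition 4.3.** *Let $\gamma\le1/36$ and $1\le k\le T$. For integers $\ell_1,\dots,\ell_{k-1}\ge0$, put*
$$\delta=\frac1{16}W^{-2^{-k}}\prod_{i<k}2^{-\ell_i2^{-i}}\alpha(\ell_i).$$
*There is an admissible model for which*
$$\mathbb E|z_T-1|\ge\tfrac74\big(1-e^{-T\delta/(4k)}\big),\qquad \Pr(z_T\ge\tfrac12)\le\tfrac18+2e^{-T\delta/(4k)}.$$

The theorems follow by bounding the $a_i$ and choosing the $\ell_i$.

## 5 Application to tempering

The ladder models depend on $M$. The next model does not. Let $\theta=2/3$, and consider the tempering path
$$\nu(\mathrm dx)=\tfrac12e^{-|x|}\,\mathrm dx,\qquad \pi_t(\mathrm dx)\propto e^{-\theta^{t+1}|x|}\,\mathrm dx$$
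on $\mathbb R$. Let $K_t$ be the random-walk Metropolis kernel for $\pi_{t-1}$ with increments uniform on $[-\theta^{-t},\theta^{-t}]$. The proposal is thus matched to the scale of the target.

**Proposition 5.1.** *This model is admissible for some universal $\gamma>0$. Let $M\ge1$ and $P\ge2$, and put*
$$t_0=\lceil\log_{3/2}\log(8MP)\rceil,\qquad r=\lfloor\log_{3/2}(6P)\rfloor+1.$$
*For $T\ge t_0$, waste-free SMC satisfies*
$$\Pr\big(\widehat Z_T\ge Z_T/2\big)\le\frac18+2\exp\Big\{-\frac{\lfloor(T-t_0)/r\rfloor}{11P^r}\Big\}.$$

The number of chains enters only through $t_0\approx\log_{3/2}\log M$. As long as $t_0\le T/2$, relative error $1/2$ with probability $3/4$ requires $P\ge\exp(c\sqrt{\log T})$ for large $T$. By Corollary 3.3, a length of the same form suffices. On the same model, Theorem 3.2 shows that standard SMC succeeds with $P=O(\log T)$ and $M=O(T)$.

## 6 Conclusion

### 6.1 Practical recommendations

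With few processors, waste-free SMC needs no change. A single chain of length $O(T/(\gamma\varepsilon^2))$ attains the optimal cost, by Theorem 3.1.

With many processors, discard the first half of each chain. This loses at most half of the samples, and chains of length $O(\gamma^{-1}\log(T/\varepsilon))$ then attain the optimal cost. The precaution matters when the weights are heavy-tailed, as in Section 5. Our constants are large, so these are statements about scaling and not tuning rules.

### 6.2 Future work

Our lower bounds hold in mean absolute error at every accuracy, and in probability at constant accuracy. We have not proved their in-probability versions as $\varepsilon\to0$. It would also be useful to find the floor for moment estimates, and under higher moment conditions on the weights.

## Appendix A Postponed proofs and technical results

### A.1 Norm estimates (Lemma 4.1)

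Write $\pi=\pi_{t-1}$ and $\vartheta=2^{1-k}$, so that $1/q_k=(1-\vartheta)+\vartheta/2$. We use the Riesz–Thorin theorem: a linear map with norm $N_1$ between $L^1$ spaces and $N_2$ between $L^2$ spaces has norm at most $N_1^{1-\vartheta}N_2^\vartheta$ between $L^{q_k}$ spaces.

The map $f\mapsto K_t^nf-\pi(f)$ has $N_1\le2$ and $N_2\le(1-\gamma)^n$. Interpolate and average over $n=U$. Since $A_t$ is also a contraction, the first claim follows.

For centred $f$, summing covariances bounds the second moment of the stationary average by $\min\{1,2/(\gamma L)\}\|f\|_2^2\le(2/\lambda)\|f\|_2^2$. The map sending $f$ to the average of $f-\pi(f)$ therefore has $N_1\le2$ and $N_2\le2\lambda^{-1/2}$. This gives the second claim.

Finally let $q=q_{k+1}$, so that $q/(2-q)=q_k$. By Hölder's inequality,
$$\pi_{t-1}(\bar G_t^q|f|^q)=\pi_t(\bar G_t^{q-1}|f|^q)\le\pi_t(\bar G_t)^{q-1}\,\pi_t(|f|^{q_k})^{2-q}.$$
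Now use $\pi_t(\bar G_t)=\pi_{t-1}(\bar G_t^2)\le2$ and take $q$-th roots. ∎

### A.2 The upper bound (Proposition 4.2)

Let $\mathcal F_t$ be generated by iterations $0,\dots,t$. Put $\tilde\eta_t(f)=\eta_t(\bar G_tf)/\eta_t(\bar G_t)$ and $\tilde\eta_{-1}=\nu$. Given $\mathcal F_{t-1}$, the $M$ chains of iteration $t$ are independent, start from $\tilde\eta_{t-1}$ and have kernel $K_t$. This includes $t=0$. Hence
$$\mathbb E[\eta_t(f)\mid\mathcal F_{t-1}]=\tilde\eta_{t-1}(A_tf),\qquad z_t\tilde\eta_t(f)=z_{t-1}\eta_t(\bar G_tf). \tag{3}$$
By induction we obtain the unbiasedness identities
$$\mathbb E[z_{t-1}\eta_t(f)]=\pi_{t-1}(f),\qquad \mathbb E[z_t\tilde\eta_t(f)]=\pi_t(f). \tag{4}$$

**Expansion by lag.** For $u+k-1\le T$, define
$$f_{u,1}=\bar G_u-1,\qquad f_{u,k}=\bar G_u\,A_{u+1}f_{u+1,k-1}\quad(k\ge2).$$
Each $f_{u,k}$ is centred under $\pi_{u-1}$. Lemma 4.1 and $\|f_{u,1}\|_2\le1$ give
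$$\|f_{u,k}\|_{q_k}\le\sqrt2\prod_{i<k}a_i,\qquad \|f_{u,\kappa+1}\|_1=\|A_{u+1}f_{u+1,\kappa}\|_{L^1(\pi_u)}\le\sqrt2\prod_{i\le\kappa}a_i. \tag{5}$$

Put $V_{u,k}=z_{u-1}\eta_u(f_{u,k})$ and $D_{u,k}=V_{u,k}-\mathbb E[V_{u,k}\mid\mathcal F_{u-1}]$. By (3), $V_{u,k}=D_{u,k}+V_{u-1,k+1}$ for $u\ge1$, and $V_{0,k}=D_{0,k}$. Since $z_t-z_{t-1}=V_{t,1}$,
$$z_t-1=\sum_{k=1}^\kappa\sum_{u=0}^{t-k+1}D_{u,k}+\sum_{u=0}^{t-\kappa}V_{u,\kappa+1}. \tag{6}$$

**Stopping.** Let $\tau$ be the first $t\le T$ with $z_t>2$, and let $\tau=T$ if there is none. Then $(1-z_T)_+\le|z_\tau-1|$. As $\mathbb Ez_T=1$,
$$\mathbb E|z_T-1|=2\,\mathbb E(1-z_T)_+\le2\,\mathbb E|z_\tau-1| .$$
In (6) at $t=\tau$, we may replace $D_{u,k}$ by $D'_{u,k}=D_{u,k}\mathbf 1\{z_{u-1}\le2\}$. Using (4) on the last sum,
$$\mathbb E|z_\tau-1|\le\sum_{k=1}^\kappa\mathbb E\max_t\Big|\sum_{u\le t}D'_{u,k}\Big|+\sum_u\|f_{u,\kappa+1}\|_1. \tag{7}$$

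**The martingales.** Fix $k$ and put $q=q_k$. Let $F_u^m$ be the average of $f_{u,k}$ over the retained states of chain $m$ at iteration $u$. Then $D'_{u,k}=\sum_m\xi_{u,m}$, where
$$\xi_{u,m}=M^{-1}z_{u-1}\mathbf 1\{z_{u-1}\le2\}\big(F_u^m-\mathbb E[F_u^m\mid\mathcal F_{u-1}]\big).$$
In lexicographic order, these are martingale differences.

Let $\varphi(x)$ be the $q$-th absolute moment of such an average for a chain started at $x$. We have $z^q\le2^{q-1}z$ for $0\le z\le2$. By (4) and Lemma 4.1,
$$\mathbb E|\xi_{u,m}|^q\le\frac{2^{2q-1}}{M^q}\,\mathbb E[z_{u-1}\tilde\eta_{u-1}(\varphi)]=\frac{2^{2q-1}}{M^q}\,\pi_{u-1}(\varphi)\le\Big(\frac8M\,\lambda^{-2^{-k}}\|f_{u,k}\|_q\Big)^q.$$

Davis's (1970) inequality bounds the expected maximum modulus of a martingale started at $0$ by $C\,\mathbb E(\sum\xi^2)^{1/2}$. As $1\le q\le2$, this is at most $C(\sum\mathbb E|\xi|^q)^{1/q}$. There are at most $2TM$ differences, and $1/q=1-2^{-k}$. So the $k$-th expectation in (7) is at most
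$$C\,T\,(TM\lambda)^{-2^{-k}}\max_u\|f_{u,k}\|_q .$$
Inserting (5) finishes the proof. ∎

### A.3 The lower bound (Proposition 4.3)

**Step 1: a ladder of distributions.** Put $p=1/(16W)$, $\ell_k=0$, $h_k=1$ and $h_{i-1}=h_i+\ell_i$. Let $S_i=\{h_i,h_i+1,\dots\}$. We define distributions $\mu_k,\mu_{k-1},\dots,\mu_0$ on $\{0,1,2,\dots\}$ such that
$$\mu_i(x)=m_i\,2^{-(x-h_i+1)}\qquad(x\in S_i).$$
Start with $m_k=p$ and $\mu_k(0)=1-p$. Given $\mu_i$, put
$$r_i=\mu_i(S_{i-1})=2^{-\ell_i}m_i,\qquad m_{i-1}=\tfrac12\sqrt{r_i},$$
$$\mu_{i-1}=m_{i-1}\,\mu_i(\cdot\mid S_{i-1})+(1-m_{i-1})\,\mu_i(\cdot\mid S_{i-1}^c).$$
By induction $m_i\le1/4$ and $r_i\le m_{i-1}$. Hence
$$\chi^2(\mu_{i-1}\mid\mu_i)=\frac{(m_{i-1}-r_i)^2}{r_i(1-r_i)}\le\frac13 .$$
Solving the recursion gives
$$m_0\ge\tfrac14\,p^{2^{-k}}\prod_{i<k}2^{-\ell_i2^{-i}}\ge\tfrac1{16}W^{-2^{-k}}\prod_{i<k}2^{-\ell_i2^{-i}}. \tag{8}$$
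Write $g_i=\mathrm d\mu_{i-1}/\mathrm d\mu_i$.

**Step 2: kernels.** For a distribution $\mu$, let $H_\mu(x,\cdot)=(1-\gamma)\delta_x+\gamma\mu$. Put $Q_k=H_{\mu_k}$.

For $1\le i<k$, abbreviate $\mu=\mu_i$, $h=h_i$, $m=m_i$ and $B=S_i^c$. The kernel $Q_i$ makes the following moves and otherwise stays put.

- From $x\ge h$, it moves to $x+1$ with probability $6\gamma$.
- From $x\ge h$, it moves down with probability $12\gamma$: to $x-1$ if $x>h$, and to a draw from $\mu(\cdot\mid B)$ if $x=h$.
- From $x\in B$, it moves to $h$ with probability $6\gamma m/(1-m)$, and to a draw from $\mu(\cdot\mid B)$ with probability $12\gamma$.

Detailed balance holds. The holding probability is at least $1-18\gamma\ge1/2$, so the spectrum is non-negative.

To bound the gap, take $f\in L^2(\mu)$. Put $v(x)=f(x)-\mu(f\mid B)$ on $S_i$, with $v(h-1)=0$, and let $d(x)=v(x)-v(x-1)$. With norms taken in $L^2(\mu)$ restricted to $S_i$, the Dirichlet form satisfies
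$$\mathcal D(f)\ge12\gamma\big\{\mu(B)\operatorname{Var}_\mu(f\mid B)+\|d\|^2\big\}.$$
The geometric weights give $\|v(\cdot-1)\|=2^{-1/2}\|v\|$. Therefore $\|v\|^2\le(1-2^{-1/2})^{-2}\|d\|^2\le12\|d\|^2$, and
$$\operatorname{Var}_\mu(f)\le\mu(B)\operatorname{Var}_\mu(f\mid B)+\|v\|^2\le\mathcal D(f)/\gamma .$$
So $Q_i$ has spectral gap at least $\gamma$.

Let $\bar Q_i=\mathbb E[Q_i^U]$. A chain started in $S_{i-1}$ needs more than $\ell_i$ downward moves to leave $S_i$. Hence
$$\bar Q_i(x,S_i)\ge\alpha(\ell_i)\qquad(x\in S_{i-1},\ 1\le i<k). \tag{9}$$

**Step 3: the model.** Let $J=\lfloor T/k\rfloor\ge T/(2k)$. The state has $J$ coordinates, $\nu=\mu_k^{\otimes J}$, and $G_0=1$.

Block $j$ consists of iterations $(j-1)k+1,\dots,jk$, labelled $i=k,\dots,1$ in that order. At label $i$, take
$$G_t(x)=g_i(x_j),\qquad K_t=H_{\mu_0}^{\otimes(j-1)}\otimes Q_i\otimes H_{\mu_k}^{\otimes(J-j)}.$$
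After the last block, take $G_t=1$ and $K_t=H_{\mu_0}^{\otimes J}$. The gap of a tensor product is the smallest gap of its factors, so the model is admissible.

We have $Z_T=1$ and $z_T=Y_1\cdots Y_J$, where $Y_j$ is the product of the factors $\eta_t(G_t)$ over block $j$.

**Step 4: the unseen set.** Let $\mathbf E_j$ be the event that coordinate $j$ is $0$ throughout the pool at the first iteration of block $j$. Let $\mathcal H_j$ be generated by everything that happens before block $j$, except the values drawn for coordinates $j,\dots,J$.

Up to that pool, no weight used for resampling depends on those values. Condition on $\mathcal H_j$, the resampling indices and the refresh times. The $j$-th coordinates in the pool are then copies of independent draws from $\mu_k$. The number of distinct draws is at most $M$ plus the number of refreshes in the last $L-1$ transitions of the chains. A union bound gives
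$$\rho_j:=\Pr(\mathbf E_j\mid\mathcal H_j)\ge1-pM\{1+\gamma(L-1)\}\ge1-\frac1{8T}=:\rho .$$

Put $\psi_0=1$ and $\psi_i=\bar Q_i(g_i\psi_{i-1})$ for $1\le i<k$. On $\mathbf E_j$, coordinate $j$ evolves for the rest of the block as an autonomous SMC sampler started at $0$. By (3),
$$\mathbb E[Y_j\mid\mathcal H_j,\mathbf E_j]=y:=g_k(0)\,\psi_{k-1}(0).$$

Let $\Delta_i=\mu_i(\mathbf 1_{S_i}\psi_i)$ and $\Delta=\Delta_{k-1}$. Invariance gives $\mu_i(\psi_i)=1$. As $S_{k-1}=\{1,2,\dots\}$,
$$1=\mu_k(g_k\psi_{k-1})=(1-p)y+\Delta .$$
By reversibility and (9),
$$\Delta_i=\mu_{i-1}\big((\bar Q_i\mathbf 1_{S_i})\,\psi_{i-1}\big)\ge\alpha(\ell_i)\,\Delta_{i-1}.$$
Since $\Delta_0=m_0$, (8) yields $\Delta\ge\delta$.

We may assume $\Delta\ge2p$. Otherwise $\delta<2p$, and we use instead the model with $k=1$, which has $J=T$ and $\Delta=\sqrt p/2\ge2p>\delta$. In either case
$$y=\frac{1-\Delta}{1-p}\le1-\frac\Delta2\le e^{-\delta/2}.$$

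**Step 5: conclusion.** Put $\omega_j=\mathbf 1_{\mathbf E_j}\,\rho/\rho_j\in[0,1]$ and $\omega=\omega_1\cdots\omega_J$. The variables $\omega_j$ and $Y_j$ are determined by $\mathcal H_{j+1}$, and
$$\mathbb E[\omega_j\mid\mathcal H_j]=\rho,\qquad \mathbb E[\omega_jY_j\mid\mathcal H_j]=\rho y.$$
Thus $\mathbb E\omega=\rho^J\ge7/8$ and $\mathbb E[\omega z_T]=\rho^Jy^J$, with $y^J\le e^{-T\delta/(4k)}$. The two claims follow from
$$\mathbb E|z_T-1|=2\,\mathbb E(1-z_T)_+\ge2\,\mathbb E[\omega(1-z_T)],\qquad \Pr(z_T\ge\tfrac12)\le\mathbb E[1-\omega]+2\,\mathbb E[\omega z_T].\qquad∎$$

### A.4 Theorems 3.1 and 3.2

**Lemma A.1.**

1. *The bounds (1) hold.*
2. *If $W\ge4^s$, then $\Psi(W,s)=\Phi(s)$.*
3. *For $s\ge1$, $\Phi_k(s)\ge\min(2^{k-1},s/2)\,\Phi_k(2s)$. If $2^{k-1}\le s$, then $\Phi_k(s)=2^{k-1}\Phi_k(2s)$.*

*Proof.* For part 1, let $u=\log_2s$ have fractional part $f$. Then
$$\log_2\Phi(s)=\sum_{i=1}^{\lfloor u\rfloor}(i-u)=-\frac{u(u-1)}2-\frac{f(1-f)}2 .$$

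For part 2, put $w=s/2^k$. The ratio of term $k+1$ to term $k$ in $\Psi$ is $W^{2^{-k-1}}\min(1,1/w)\ge2^w\min(1,1/w)\ge1$. So the terms increase to their limit $\Phi(s)$.

For part 3, replacing $2s$ by $s$ doubles each factor with $2^i\le s$ and decreases none. ∎

**Proof of Theorem 3.1.** For $b=0$ and $\vartheta=2^{1-i}$, we have $1-(1-\gamma)^\vartheta\ge\vartheta\gamma$. Summing the geometric series gives $a_i\le\min(1,2^i/s)$.

If $s<2$, part 1 follows from $\mathcal E_0\le2$ and $\Psi=1$. Otherwise apply Proposition 4.2 with $\kappa=\lfloor\log_2s\rfloor$. By Lemma A.1, the $k$-th term is at most $2^{1-k}\Psi(W,s/2)$. The last term is at most $\Phi(s)\le\Psi(W,s/2)$. This proves part 1.

For part 2, Markov's inequality gives two bounds:
$$\alpha(\ell)\ge\tfrac12\Pr\Big(U\le\frac\ell{24\gamma}\Big)\ge\tfrac12\min\Big(1,\frac\ell{24s}\Big),\qquad \alpha(\ell)\ge1-\frac{6s}{\ell+1}.$$

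- If $2^i\le24s$, take $\ell_i=2^i$. Then $2^{-\ell_i2^{-i}}\alpha(\ell_i)\ge2^i/(96s)$.
- If $2^i>24s$, put $v_i=(24s/2^i)^{1/2}$ and take $\ell_i=\lfloor2^iv_i\rfloor$. Then $2^{-\ell_i2^{-i}}\alpha(\ell_i)\ge2^{-v_i}(1-v_i/4)$.

The $v_i$ sum to less than $7/2$, so the factors of the second kind have product at least $2^{-7/2}/8>1/100$. Hence $\delta\ge W^{-2^{-k}}\Phi_k(96s)/1600$, and Proposition 4.3 gives part 2.

For part 3, let $k_0=\lceil\min(T,s)\rceil$. Then $W^{-2^{-k_0}}\ge1/2$, and $\Phi_k$ is non-increasing in $k$. So some $k\le k_0$ attains at least half of the supremum $\Psi(W,192s)$. For this $k$, Lemma A.1 gives $\Phi_k(96s)\ge k\,\Phi_k(192s)$, because $k\le\min(2^{k-1},48s)$. Now apply part 2. ∎

**Proof of Theorem 3.2.** For the upper bound, take $\kappa=1$ in Proposition 4.2 and use $a_1\le2(1-\gamma)^b$. The first lower bound is Proposition 4.3 with $k=1$.

For the second, take $\ell_i=\lfloor60s\,2^{i/2}\rfloor$. Markov's inequality gives $1-\alpha(\ell_i)\le2^{-i/2}/5$, so $\prod_i\alpha(\ell_i)\ge1/2$. Also $\sum_i\ell_i2^{-i}\le145s$. Hence $\delta\ge W^{-2^{-k}}e^{-101s}/32$. ∎

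The in-probability statement after Theorem 3.2 is the second inequality of Proposition 4.3, with $T\delta/k\ge12$.

### A.5 Corollaries 3.3 and 3.4

We take $\varepsilon$ below the constants $c$ of the lower bounds. Then $R\ge1/\varepsilon$ is large, and for an accurate pair each minimum is attained at its second argument.

**Necessary chain lengths.** Let $(M,P)$ be accurate. We may assume $s\le R$, so that $W\le R^22^R\le2^{4R}$. For $k=\lceil\log_2R\rceil+2\le T$, we then have $W^{-2^{-k}}\ge1/2$.

Theorem 3.2 gives $e^{-101s}\le Ck/R$. Thus $s\ge c\log R\ge1$, whatever $b$ is.

For $b=0$, Theorem 3.1 gives $\Phi(96s)\le Ck/R$. With $u=\log_2(96s)$, (1) yields $u^2\ge2\log_2R-2\log_2k-C$. Hence $u\ge\sqrt{2\log_2R}-C$.

**Necessary costs.** Theorem 3.2 gives $W\ge cR^2$. Since $s\ge1$, we have $\lambda\le s$, so $TMP\ge cR^2/\gamma$ for every $b$. For standard SMC, $W=TM$, and therefore $TMP\ge cR^2\log R/\gamma$.

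For $b=0$, Theorem 3.1 and $\Phi_k(96s)\ge(96s)^{-(k-1)}$ give (2). With $k=2$, this shows that a cost $O(R^2/\gamma)$ forces $s\ge c\sqrt R$. It also gives the lower bound in Corollary 3.4, since the maximum defining $\zeta(\sigma)$ is attained at some $k\le k_\sigma:=\lfloor1/\sigma\rfloor+1$.

**Sufficiency for standard SMC and half burn-in.** Take $P=\lceil C\gamma^{-1}\log R\rceil$ and $M=\lceil CT/(\lambda\varepsilon^2)\rceil$. Theorem 3.2 gives accuracy. The cost is $O(R^2\log R/\gamma)$ for standard SMC. For half burn-in, $\lambda\ge s/2$, so the cost is $O(R^2/\gamma)$.

**Sufficiency for waste-free SMC.** Take $P=\lceil C\gamma^{-1}2^{\sqrt{2\log_2R}}\rceil$ and $M=\lceil2^s\rceil\le2^R$. Lemma A.1 gives $\Psi(W,s/2)=\Phi(s/2)$. By (1) and Theorem 3.1, this pair is accurate when $C$ is large.

Now let $P=\lceil R^\sigma/\gamma\rceil$ and $M=\lceil\Gamma R^{\zeta(\sigma)}/(Ts)\rceil$, with $\Gamma\ge1$. As $Ts\le2R^2$ and $\zeta\ge2$, the cost is $O(\Gamma R^{\zeta(\sigma)}/\gamma)$. By the definition of $\zeta$,
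$$R\,W^{-2^{-k}}\Phi_k(s/2)\le\begin{cases}C_\sigma\,\Gamma^{-2^{-k_\sigma}},&k\le k_\sigma,\\ C_\sigma\,R^{1-\sigma k_\sigma},&k>k_\sigma.\end{cases}$$
Since $\sigma k_\sigma>1$, both bounds are small when $\Gamma$ and $R$ are large in terms of $\sigma$. Theorem 3.1 then gives accuracy. The case $\sigma=1/2$ supplies the remaining entries of Table 1. ∎

### A.6 The tempering example (Proposition 5.1)

At iteration $t$, use the coordinate $y=\theta^tx$. Then $\pi_{t-1}$ is the standard Laplace law and $\bar G_t=\theta e^{(1-\theta)|y|}$, so that
$$\pi_{t-1}(\bar G_t^2)=\frac{\theta^2}{2\theta-1}=\frac43 .$$
In this coordinate, $K_t$ is a fixed kernel $K$ with increments in $[-1,1]$.

For $V(y)=e^{|y|/2}$ and $|y|\ge1$, direct integration gives
$$\frac{KV(y)}{V(y)}=1-\frac12\int_0^1(1-e^{-u/2})^2\,\mathrm du<1 .$$
The chain is irreducible and aperiodic, and $[-1,1]$ is a small set on which $KV$ is bounded. This drift condition implies geometric ergodicity (Meyn and Tweedie, 2009, Theorem 15.0.1). A reversible, geometrically ergodic kernel has an absolute spectral gap (Roberts and Rosenthal, 1997, Theorem 2.1). So the model is admissible.

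**The particles are confined.** Put $\Lambda=\log(8MP)$. With probability at least $7/8$, all initial particles lie in $[-\Lambda,\Lambda]$. Call this event $\mathbf E$.

Let $\varrho_t$ be the largest value of $|y|$ in the pool at iteration $t$. Then $\varrho_t\le\theta\varrho_{t-1}+P-1$. On $\mathbf E$, it follows that
$$\varrho_t\le\theta^t\Lambda+3(P-1)\le3P\qquad(t\ge t_0).$$

Put $G'_t=\bar G_t\mathbf 1\{|y|\le3P\}$ for $t\ge t_0$, and $G'_t=\bar G_t$ for $t<t_0$. Let $z'_t$ equal $z_t$ if $\varrho_u\le3P$ for all $t_0\le u\le t$, and $0$ otherwise. For $f\ge0$, we have $z'_t\tilde\eta_t(f)\le z'_{t-1}\eta_t(G'_tf)$. Iterating (3) gives
$$\mathbb E[z_T\mathbf 1_{\mathbf E}]\le\mathbb E z'_T\le\nu\big(G'_0\,A_1(G'_1\cdots A_TG'_T)\big). \tag{10}$$

**The reversed path escapes.** By reversibility,
$$\nu(\mathrm dx_0)\bar G_0(x_0)\prod_{t=1}^TA_t(x_{t-1},\mathrm dx_t)\bar G_t(x_t)=\pi_T(\mathrm dx_T)\prod_{t=1}^TA_t(x_t,\mathrm dx_{t-1}).$$
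So the right side of (10) is the probability that a backward chain satisfies $|y_t|\le3P$ for all $t_0\le t\le T$. One backward step applies $K^U$ and then multiplies by $3/2$.

From any point, one transition of $K$ ends in $\{|y|\ge1/2\}$ with probability at least $1/(4e)>1/11$. Indeed, an outward increment of size at least $1/2$ is proposed with probability $1/4$, and accepted with probability at least $1/e$.

Consider $r$ backward steps in which the first has $U=1$ and makes such a transition, and the others have $U=0$. This has probability at least $1/(11P^r)$, and it ends at $|y|\ge\frac12(3/2)^r>3P$. By the Markov property,
$$\mathbb E[z_T\mathbf 1_{\mathbf E}]\le\Big(1-\frac1{11P^r}\Big)^{\lfloor(T-t_0)/r\rfloor}.$$
Markov's inequality and $\Pr(\mathbf E^c)\le1/8$ complete the proof. ∎
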